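# Distribution-free formulas in tropical modeling of battery swapping and charging stations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krivulin and Garg modeled a battery swapping and charging station as a max-plus linear system and found a formula for its mean cycle time that involves the random data only through an expected value. We ask which tropical models admit such a formula. We consider all systems whose transition matrix consists of tropical polynomials in independent bounded inputs with unknown distributions, and show that there are exactly three cases. In the first, the means of the inputs determine the mean cycle time. In the second, the mean cycle time is a maximum of finitely many expectations of convex piecewise affine functions. In the third, no finite list of expectations determines it, and the best list of $r$ expectations leaves an uncertainty of exact order $r^{-3/2}$. Outside the first case, the first $r$ power moments leave an uncertainty of exact order $r^{-1}$. The cases are distinguished by an identity for tropical spectral radii. As an application, we find all ranges of the arrival, swapping and charging times for which the formula of Krivulin and Garg holds for every distribution. For all other ranges, no finite list of expectations can repair it.

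## 1. Introduction

Battery swapping lets an electric vehicle (EV) exchange a depleted battery pack (BP) for a charged one in a few minutes. The throughput of a battery swapping and charging station (BSCS) depends on arrival, swapping and charging times. An operator may know a few averages of these times, but seldom knows their distributions.

Queueing studies of BSCSs usually fix a family of distributions. Tan et al. [21] analyzed a station as a mixed queueing network, and Sloothaak et al. [20] studied load balancing between stations. Cheng and Yao [6] compared numerically several phase-type charging times with a common mean.

Krivulin and Garg [16] used tropical algebra instead. For a station with $m$ BPs, mean interarrival time $a$, and constant swapping and charging times $b$ and $c$, they obtained the mean cycle time
$$
\lambda=\max(a,\,b,\,(b+c)/m). \tag{1}
$$
They point to the absence of any distributional assumption as an advantage of the method.

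Several related results are known for general max-plus systems. Baccelli [1] reduced the mean cycle time to that of the irreducible components. By the convex ordering results of Baccelli and Liu [4], replacing random times by their means gives a lower bound. Krivulin [15] derived formulas in terms of mean values for matrices of special structure, such as triangular matrices. Negative results concern particular models. For example, Gupta et al. [11] showed that two moments of the service time do not suffice to approximate the mean delay in the M/G/K queue. However, we know of no description of the tropical models that have a distribution-free formula, and no result that excludes formulas using variances or other additional expectations.

In this paper, we give such a description. If the mean cycle time is any function of finitely many expectations of functions of the individual inputs, then it is a maximum of finitely many expectations, just as in (1). If it is a function of finitely many power moments, then it is a function of the means. When no formula exists, we find the exact order of the uncertainty left by $r$ expectations. This order is the same for all systems.

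The proofs draw on the following earlier ideas. Regeneration at products of rank one is used by Mairesse [17]. The use of products of minimal rank is due to Merlet [18]; see also Guillon et al. [10]. Lemma 1 below is a version of Merlet's idea. Baccelli and Hong [3] expanded Lyapunov exponents in the probability of a rare perturbation. The order $r^{-3/2}$ for the approximation of functions with integrable second derivative is due to Gluskin [9]; see also [14, 19]. The main new steps are Lemmas 2 and 5. They show that every system without a formula contains this approximation problem in full.

Section 2 states the model and the problem, and Section 3 contains the algebraic results. The classification is proved in Section 4 and applied to the BSCS in Section 5. Section 6 gives examples, and Section 7 concludes.

## 2. Battery Swapping and Charging Station Model

### 2.1. System of Recurrence Equations

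A station has one swapping unit and $m$ BPs, which are issued in the order of their return. Let $x(k)$ be the arrival time of the $k$th EV and $y(k)$ the end of its swap, with $x(k)=y(k)=0$ for $k\le0$. Then
$$
x(k)=x(k-1)+\alpha_k,\qquad
y(k)=\max\bigl(x(k),\,y(k-1),\,y(k-m)+\gamma_k\bigr)+\beta_k . \tag{2}
$$
The interarrival times $\alpha_k$, swapping times $\beta_k$ and charging times $\gamma_k$ form three independent i.i.d. sequences. In [16], the last two are constant.

After substitution for $x(k)$, the vector $v(k)=(x(k),y(k),\dots,y(k-m+1))^T$ satisfies a max-plus linear equation
$$
v(k)=A^T(\xi(k))\,v(k-1), \tag{3}
$$
with $\xi(k)=(\alpha_k,\beta_k,\gamma_k)$.

We study all systems (3) of the following kind. A *tropical polynomial* is a maximum of finitely many real affine functions. Each entry of the $n\times n$ matrix $A(\xi)$ is either identically $-\infty$ or a tropical polynomial in the *inputs* $\xi_1,\dots,\xi_d$. The digraph of the finite entries is assumed to contain a cycle.

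Each input ranges over a nondegenerate compact interval, which we rescale to $[0,1]$. The vectors $\xi(k)$ are i.i.d., and their coordinates are independent with arbitrary distributions $\mu=(\mu_1,\dots,\mu_d)$. An input may occur in many entries, so the entries may be dependent.

### 2.2. Performance Measure

Let $\|M\|$ denote the largest entry of a matrix $M$. By Kingman's subadditive ergodic theorem, the mean cycle time, or Lyapunov exponent,
$$
\lambda(\mu)=\lim_{k\to\infty}\frac1k\,\|A(\xi(1))\cdots A(\xi(k))\|
$$
exists almost surely and in mean.

For bounded Borel functions $f_1,\dots,f_r$ on $[0,1]$, define the *uncertainty*
$$
\delta(f_1,\dots,f_r)=\sup\Bigl\{|\lambda(\mu)-\lambda(\nu)|:\ \int f_l\,d\mu_i=\int f_l\,d\nu_i\ \text{ for all } i,l\Bigr\}.
$$
It vanishes exactly when $\lambda$ is some function of the expectations $\mathsf E f_l(\xi_i)$. No regularity of that function is required. Put
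$$
\Delta_r=\inf_{f_1,\dots,f_r}\delta(f_1,\dots,f_r),\qquad \Pi_r=\delta(x,x^2,\dots,x^r).
$$
We write $\asymp$ for equality up to positive factors that depend only on the system, uniformly in $r\ge1$.

## 3. Elements of Tropical Algebra

### 3.1. Algebra of Matrices

Scalars are written in ordinary arithmetic. Products and powers of matrices are tropical, so that $(MN)_{uv}=\max_w(M_{uw}+N_{wv})$, and $I$ is the tropical identity. A matrix is *real* if all its entries are finite.

The spectral radius $\rho(M)$ is the largest mean weight of a cycle of $M$. We use the following standard facts [2]. First, $\rho(M)=\lim\|M^k\|/k$. Hence $\rho(M^k)=k\rho(M)$, and $\rho(UV)=\rho(VU)$ for real rectangular $U$ and $V$. Second, by the cyclicity theorem, a real matrix with spectral radius $0$ has an idempotent power.

The *permanent* is $\operatorname{per}M=\max_\pi\sum_uM_{u\pi(u)}$, where $\pi$ runs over permutations. The *factor rank* of a real matrix is the least $\ell$ for which it equals $UV$, with $U$ and $V$ real and $U$ having $\ell$ columns.

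Let $M$ and $M'$ be products of matrices with entries in $[-K,K]$. Changing the first and last node of a path shows that any two entries of $M$ differ by at most $4K$. Since $\rho(M)$ lies between the smallest and largest entries,
$$
\|M\|-4K\le\rho(M)\le\|M\|,\qquad |\rho(MM')-\rho(M)-\rho(M')|\le8K. \tag{4}
$$

### 3.2. Splitting of the Spectral Radius

**Lemma 1.** *Let $\mathcal S$ be a nonempty semigroup of real square matrices. There is $P\in\mathcal S$ such that, for all $k\ge1$ and $M_1,\dots,M_k\in\mathcal S\cup\{I\}$,*
$$
\rho(M_1P\cdots M_kP)=\rho(M_1P)+\dots+\rho(M_kP).
$$

*Proof.* Choose $P=UV\in\mathcal S$ of minimal factor rank $\ell$. Define the $\ell\times\ell$ matrices $G_i=VM_iU$ and $G=G_1\cdots G_k$. Then $\rho(M_1P\cdots M_kP)=\rho(G)$ and $\rho(M_iP)=\rho(G_i)$. It suffices to prove
$$
\ell\,\rho(G)=\operatorname{per}G_1+\dots+\operatorname{per}G_k, \tag{5}
$$
because the case $k=1$ of (5) gives $\operatorname{per}G_i=\ell\rho(G_i)$.

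Choose $e\ge1$ so that subtracting $e\rho(G)$ from all entries of $G^e$ gives an idempotent matrix $E$. Since $UG^eV=P(M_1P\cdots M_kP)^e$ lies in $\mathcal S$, the factor rank of $E$ is at least $\ell$.

By idempotency, every nonempty walk from $u$ to $v$ has weight at most $E_{uv}$, and $E_{ww}\le0$ for all $w$. The value $E_{uv}$ is attained by a walk of length $\ell+2$, which repeats an interior node $w$. Therefore
$$
E_{uv}\le E_{uw}+E_{ww}+E_{wv}\le E_{uv}+E_{ww}.
$$
It follows that
$$
E_{uv}=\max\{E_{uw}+E_{wv}:\ E_{ww}=0\}. \tag{6}
$$
This is a factorization of $E$, so all $\ell$ diagonal entries are $0$. If $E_{ww'}+E_{w'w}\ge0$ for some $w\ne w'$, then $E_{uw'}+E_{w'v}\ge E_{uw}+E_{wv}$ for all $u,v$. The node $w$ could then be omitted from (6), which is impossible. Thus
$$
E_{ww}=0,\qquad E_{ww'}+E_{w'w}<0\quad(w\ne w'). \tag{7}
$$
In particular, $\operatorname{per}E=0$ and $\operatorname{per}G^e=\ell e\rho(G)$.

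Regard $G^e$ as a product of $ek$ factors. Composing optimal permutations of the factors gives $\operatorname{per}G^e\ge e\sum_i\operatorname{per}G_i$.

For the reverse inequality, choose for each $u$ a path through the factors that attains $(G^e)_{uu}$. If two of these paths were at the same node at the same stage, exchanging their tails would contradict (7). Hence the paths use a permutation in every factor, and
$$
\ell e\rho(G)=\sum_u(G^e)_{uu}\le e\sum_i\operatorname{per}G_i .
$$
This proves (5). ∎

### 3.3. Additive Matrices

Let $B(z)$ be a square matrix all of whose entries are tropical polynomials in $z\in[0,1]^q$. A *word* $w=(z_1,\dots,z_k)$ has $k$ *letters* $z_t$ and $kq$ scalar variables $z_{ts}$. Put $B(w)=B(z_1)\cdots B(z_k)$, with $B(w)=I$ for the empty word.

We call $B$ *additive* if there are functions $g_1,\dots,g_q$ such that, for every nonempty word,
$$
\rho(B(w))=\sum_{t=1}^k\sum_{s=1}^q g_s(z_{ts}). \tag{8}
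$$
The case $k=1$ shows that each $g_s$ is convex and piecewise affine.

Apply Lemma 1 to the matrices of nonempty words. It gives $P=B(w^*)$ for a word $w^*$ of some length $h\ge1$. The function $\phi(w)=\rho(B(w)P)$ satisfies
$$
\phi(w\,w^*w')=\phi(w)+\phi(w'). \tag{9}
$$
On words of a fixed length, $\phi$ is a tropical polynomial.

A tropical polynomial $\psi(x,y)$ divides the unit square into finitely many maximal convex polygons on which it is affine. Their common edges are its *creases*. A crease is *oblique* if it is parallel to neither axis. As $x$ increases across an oblique crease, $\partial\psi/\partial x$ has a positive jump.

**Lemma 2.** *Suppose that $B$ is not additive. Then there is a word, of length divisible by $h$, in which two scalar variables $x,y$ are free and the others are fixed, such that the resulting function $\psi(x,y)=\phi(w)$ has an oblique crease.*

*Proof.* Call a function *separable* if it is a sum of functions of single scalar variables. Suppose that $\phi$ is separable on words of each length.

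Consider a letter with $u$ letters before it and $v$ after it. Changing its $s$th coordinate from $0$ to $x$ changes $\phi$ by an amount $D_s(x;u,v)$ that does not depend on the other variables. By (9), this amount is unchanged when either $u$ or $v$ is increased by any integer not less than $h$. It is therefore a function $D_s(x)$ of $x$ alone, and
$$
\phi(z_1,\dots,z_k)=\sum_{t,s}D_s(z_{ts})+\rho(B(0)^kP).
$$
Apply this to a word $w$ repeated $N$ times, divide by $N$, and let $N\to\infty$. By (4),
$$
\rho(B(w))=\sum_{t,s}D_s(z_{ts})+k\rho(B(0)).
$$
Thus $B$ is additive, a contradiction.

So $\phi$ is not separable for some length $k$. By (9), it is not separable for any length at least $k+h$, and we choose such a length divisible by $h$. A function whose mixed second differences all vanish is separable. Hence we can fix all but two variables so that $\psi(x,y)$ has a nonzero mixed difference on some rectangle.

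If all creases of $\psi$ were parallel to the axes, $\psi$ would be affine on each cell of a rectangular grid. Mixed differences add when a rectangle is subdivided, so they would all vanish. Hence some crease is oblique. ∎

Additivity can be tested on words of bounded length.

**Proposition 3.** *If $B$ has order $n$ and (8) holds for all $k\le2^n$, then $B$ is additive.*

*Proof.* Subtract $\sum_sg_s(z_s)$ from every entry of $B(z)$. Then $\rho(B(w))=0$ for words of length at most $2^n$, and we must show this for all words.

Put $\bar B_{uv}=\max_zB_{uv}(z)$. The weight of a simple cycle of $\bar B$ is at most a diagonal entry of some $B(w)$ with at most $n$ letters, so it is nonpositive. Let $\pi_u$ be the largest weight of a possibly empty walk in $\bar B$ that starts at $u$. Replacing $B_{uv}(z)$ by $B_{uv}(z)+\pi_v-\pi_u$ preserves all spectral radii and makes all entries nonpositive.

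Suppose that $\rho(B(w))<0$ for some $w$. Then a power of $B(w)$ has only negative entries. Take a shortest word whose matrix has only negative entries. For each prefix, record the set of columns of its matrix that contain a $0$. Each set is determined by the preceding set and the next letter, so by minimality the sets are distinct. The word therefore has fewer than $2^n$ letters, although its spectral radius is negative. This is a contradiction. ∎

## 4. Stochastic Dynamic Systems

### 4.1. Reduction to Diagonal Blocks

Choose $p\ge1$ so that the $p$th Boolean power of the pattern of finite entries of $A$ is idempotent. The digraph of a product of $p$ matrices $A(\cdot)$ is then transitive. After renumbering the nodes, this product is block triangular, and each diagonal block is either real or the $1\times1$ matrix $(-\infty)$.

Denote the real diagonal blocks by $B_j(z)$, where $z\in[0,1]^q$ and $q=pd$. There are between $1$ and $n$ of them. Each coordinate of $z$ is a value of one of the $d$ inputs, which we call its *type*.

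Let $\lambda_j(\mu)$ be the Lyapunov exponent of $B_j$ divided by $p$. For i.i.d. matrices with a fixed pattern and integrable finite entries, the Lyapunov exponent is the maximum of the exponents of the irreducible diagonal blocks ([1]; see also [17, Theorem 6.2]). Hence $\lambda=\max_j\lambda_j$. Fix a set $J$, minimal under inclusion, such that
$$
\lambda(\mu)=\max_{j\in J}\lambda_j(\mu)\quad\text{for all }\mu .
$$

Let $L>0$ bound the absolute values of the coefficients of the inputs in the entries of $A$. Let $\mathcal C$ be the class of convex $L$-Lipschitz functions on $[0,1]$. Each scalar variable occurs in only one factor of a product. Therefore the finite entries, the norm and the spectral radius of the product belong to $\mathcal C$ as functions of that variable.

**Lemma 4.** *For all $\mu$ and $\nu$,*
$$
|\lambda(\mu)-\lambda(\nu)|\le\sum_{i=1}^d\ \sup_{\theta\in\mathcal C}\Bigl|\int\theta\,d(\mu_i-\nu_i)\Bigr|, \tag{10}
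$$
*and the same holds for each $\lambda_j$. Moreover, for each $j\in J$ there are finitely supported distributions $\mu^0$ and a number $\tau\in(0,1)$ such that*
$$
\lambda(\mu)=\lambda_j(\mu)\quad\text{whenever }\mu_i\ge(1-\tau)\mu_i^0\text{ for all }i. \tag{11}
$$

*Proof.* In the expected norm of a product over $k$ steps, change the distributions of the $kd$ independent variables one at a time. A change of type $i$ alters the expectation by at most the $i$th term in (10). Divide by $k$ and pass to the limit.

By minimality of $J$, at some $\mu$ the exponent $\lambda_j$ is strictly larger than all other exponents indexed by $J$. By (10), this remains true after the inputs are rounded to a fine enough grid, which gives $\mu^0$. Under the condition in (11), each exponent differs from its value at $\mu^0$ by at most $dL\tau$. Take $\tau$ small. ∎

### 4.2. Perturbation of a Nonadditive Block

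Let $H\subset[0,1]$ be a closed interval of length $|H|>0$. We call $\eta=\eta^+-\eta^-$ *balanced on $H$* if $\eta^+$ and $\eta^-$ are probability measures on $H$ with equal means. Put
$$
S_\eta(t)=\int(x-t)^+\,d\eta(x),\qquad \|\eta\|_*=\max_t|S_\eta(t)|.
$$
The function $S_\eta$ vanishes outside $H$. A piecewise affine $\theta\in\mathcal C$ is an affine function plus a nonnegative combination of functions $(x-t)^+$, with coefficients summing to at most $2L$. Hence
$$
\Bigl|\int\theta\,d\eta\Bigr|\le2L\|\eta\|_*. \tag{12}
$$
The next lemma gives a matching lower bound for the response of the system.

**Lemma 5.** *Suppose that $B_j$ is not additive for some $j\in J$. Then there are an input $i$, an interval $H$ and constants $\varepsilon,\kappa_0>0$ with the following property. For every $\eta$ balanced on $H$, there are distributions $\mu^+$ and $\mu^-$ that differ only in input $i$ and satisfy*
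$$
\mu_i^+-\mu_i^-=\varepsilon\eta,\qquad |\lambda(\mu^+)-\lambda(\mu^-)|\ge\kappa_0\|\eta\|_* .
$$
*If $\eta^\pm$ are finitely supported, so are $\mu^\pm$.*

*Proof.* Take $w^*$, $h$, $\phi$ and $\psi$ from Section 3.3 for $B=B_j$, and take $\mu^0$ and $\tau$ from Lemma 4. Let $w^0$ be the word in Lemma 2, and let $i$ be the type of its variable $x$.

*Step 1: the distributions.* We generate each input by drawing a label and reading off its value. Different labels may have the same value. For input $l$, introduce

- one label for each atom of $\mu_l^0$;
- one label for each scalar position of type $l$ in $w^*$;
- one label for each scalar position of type $l$ in $w^0$, except the position of $x$.

Each label has the value of its atom or position. In particular, one label has the value $y$, which remains a free parameter. Give the labels of the first kind the probabilities $(1-\tau/2)\mu^0_l$, and divide the remaining mass $\tau/2$ equally among the others.

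For $0<\varepsilon\le\tau/2$, multiply the probabilities for input $i$ by $1-\varepsilon$, and add a label called the *star*, with probability $\varepsilon$. Give every occurrence of the star an independent value drawn from $\eta^+$. This defines $\mu^+$, and using $\eta^-$ instead defines $\mu^-$. Then $\mu_i^+-\mu_i^-=\varepsilon\eta$, and (11) gives $\lambda(\mu^\pm)=\lambda_j(\mu^\pm)$. The law of the labels depends on neither $y$ nor $\eta^\pm$.

*Step 2: regeneration.* Divide the sequence of letters into *frames* of $h$ letters, each having $Q=hq$ scalar positions. Call a frame a *marker* if its labels are, position by position, those introduced for $w^*$. Frames are i.i.d. The probability $\sigma_\varepsilon$ of a marker is at least some $\sigma\in(0,1)$ that does not depend on $\varepsilon$.

Cut the sequence after every marker. The pieces are i.i.d. words $ww^*$, where $w$ may be empty, and a piece has $1/\sigma_\varepsilon$ frames on average. Since $|\phi(w)|$ is at most a constant times the length of the piece, it is integrable. Lemma 1, inequality (4) and the strong law of large numbers give
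$$
\lambda(\mu^\pm)=\frac{\sigma_\varepsilon}{hp}\,\mathsf E^\pm\phi(w). \tag{13}
$$

Let $N$ be the number of stars in the first piece. A position in frame $t$ contributes to $N$ only if it carries a star and no earlier frame is a marker. For two positions, the later of which is in frame $t$, at least $t-2$ earlier frames contain neither position. By independence,
$$
\mathsf EN\le\varepsilon\sum_{t\ge1}Q(1-\sigma)^{t-1}\le C\varepsilon,\qquad
\mathsf EN(N-1)\le\varepsilon^2\sum_{t\ge1}(tQ)^2(1-\sigma)^{t-2}\le C\varepsilon^2, \tag{14}
$$
where $C$ depends only on $Q$ and $\sigma$.

Let $\Omega$ be the countable set of possible label sequences of $w$ with exactly one star. A sequence $\omega\in\Omega$ has probability $\varepsilon(1-\varepsilon)^{n_\omega}\pi_\omega$, where $n_\omega\ge0$ and $\pi_\omega>0$ do not depend on $\varepsilon$. Letting $\varepsilon\to0$ in the first bound of (14) gives $\sum_\omega\pi_\omega\le C$. Write $\phi_\omega(x,y)$ for $\phi(w)$ when the labels are $\omega$ and the star has value $x$. This is a tropical polynomial, and it belongs to $\mathcal C$ as a function of $x$.

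Condition on the labels. If $N=0$, the two conditional expectations of $\phi(w)$ agree. If $N\ge2$, change the stars from $\eta^+$ to $\eta^-$ one at a time. By (12), the conditional expectations differ by at most $2LN\|\eta\|_*$, and $N\le N(N-1)$. Consequently,
$$
\mathsf E^+\phi-\mathsf E^-\phi=\varepsilon\sum_{\omega\in\Omega}(1-\varepsilon)^{n_\omega}\pi_\omega\int\phi_\omega(x,y)\,d\eta(x)+R,
\qquad |R|\le2LC\varepsilon^2\|\eta\|_*. \tag{15}
$$

*Step 3: isolating one crease.* The word $w^0$, with its own labels and a star at $x$, consists of whole frames and contains no marker. It therefore gives a sequence $\omega_0\in\Omega$ with $\phi_{\omega_0}=\psi$.

Fix an oblique crease of $\psi$. It lies on a line $x=t(y)$, where $t$ is affine and nonconstant. Let $\Gamma>0$ be the jump of $\partial\psi/\partial x$ across it, and put $\kappa=\pi_{\omega_0}\Gamma$. Choose a finite set $\Omega_0\subset\Omega$ containing $\omega_0$ such that
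$$
2L\sum_{\omega\notin\Omega_0}\pi_\omega\le\kappa/8. \tag{16}
$$

The creases of the functions $\phi_\omega$, $\omega\in\Omega_0$, lie on finitely many lines. Hence there is a small closed rectangle $H\times H'$ that has a diagonal on the fixed crease and meets none of these lines other than $x=t(y)$. In particular, $t(H')=H$. On this rectangle, each $\phi_\omega$ with $\omega\in\Omega_0$ is convex, and affine on either side of the diagonal. It thus equals an affine function plus $\Gamma_\omega(x-t(y))^+$, with $\Gamma_\omega\ge0$ and $\Gamma_{\omega_0}=\Gamma$. For $\eta$ balanced on $H$ and $y\in H'$, we obtain
$$
\int\phi_\omega(x,y)\,d\eta(x)=\Gamma_\omega S_\eta(t(y)),\qquad\omega\in\Omega_0. \tag{17}
$$

Now fix $\varepsilon\le\tau/2$ so that $(1-\varepsilon)^{n_{\omega_0}}\ge1/2$ and $2LC\varepsilon\le\kappa/8$. No choice made so far depends on $\eta$.

Given $\eta$, choose $y\in H'$ with $|S_\eta(t(y))|=\|\eta\|_*$. The terms (17) have a common sign, so they do not cancel in (15). The remaining terms of the sum are bounded by (12) and (16). Therefore
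$$
|\mathsf E^+\phi-\mathsf E^-\phi|\ge\varepsilon\Bigl(\frac\kappa2-\frac\kappa8-\frac\kappa8\Bigr)\|\eta\|_* .
$$
By (13), the lemma holds with $\kappa_0=\sigma\varepsilon\kappa/(4hp)$. ∎

### 4.3. Approximation of Convex Functions

The next lemma collects classical facts in the form we need. Parts (a) and (b) amount to Gluskin's estimate [9]. The proof of (a) uses a finite-field construction of the kind found in Höllig [12]; see also [19].

**Lemma 6.** *There are absolute constants $C_1,C_2>0$ such that the following hold for every $r\ge1$ and every interval $H$.*

*(a) If $r\ge15$, there are continuous piecewise affine functions $f_1,\dots,f_r$ such that every $\theta\in\mathcal C$ is within uniform distance $5L(30/r)^{3/2}$ of the span of $1,f_1,\dots,f_r$.*

*(b) For any real functions $f_1,\dots,f_r$, there is a finitely supported $\eta$, balanced on $H$, with $\int f_l\,d\eta=0$ for all $l$ and $\|\eta\|_*\ge\frac14|H|(2r+4)^{-3/2}$.*

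*(c) Every $\theta\in\mathcal C$ is within uniform distance $C_1L/r$ of a polynomial of degree at most $r$.*

*(d) There is an $\eta$, balanced on $H$, that annihilates all polynomials of degree at most $r$ and satisfies $S_\eta(t_0)\ge C_2|H|/r$ at the midpoint $t_0$ of $H$.*

*Proof.* (a) Let $\Lambda_{ju}$, $1\le u\le2^j$, be the hat functions of height $1$ on the dyadic intervals of length $2^{-j}$. In the Faber–Schauder expansion, $\theta$ is an affine function plus $\sum_{j\ge0}\sum_u\theta_{ju}\Lambda_{ju}$. Here $|\theta_{ju}|$ equals $2^{-j}/4$ times the difference of the chord slopes on the two halves of the interval. By convexity,
$$
\sum_u|\theta_{ju}|\le L2^{-j-1}.
$$
Choose the integer $s\ge0$ with $2^s\le r/15<2^{s+1}$. Keep the function $x$ and all hats of levels $j<s$, which makes $2^s$ functions. Discard the levels $j>3s/2$, at a cost of at most $L2^{-3s/2}$.

For a level $j=s+i$ with $0\le i\le s/2$, Bertrand's postulate gives a prime $\ell$ between $2^{(2s-i)/4}$ and twice that number. Since $\ell^4\ge2^j$, we can assign distinct polynomials $\chi_u$ of degree at most $3$ over $\mathbb F_\ell$ to the hats of this level. For $v,v'\in\mathbb F_\ell$, let $f_{vv'}$ be the sum of the hats $\Lambda_{ju}$ with $\chi_u(v)=v'$.

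Two of the polynomials agree in at most three points, and the hats do not overlap. Hence $\ell^{-1}\sum_vf_{v,\chi_u(v)}$ is within $3/\ell$ of $\Lambda_{ju}$. This level thus requires at most $4\cdot2^{s-i/2}$ functions and contributes an error of at most $\frac32L\,2^{-3s/2}2^{-3i/4}$. In total, we use at most $15\cdot2^s$ functions, and the error is at most $5L2^{-3s/2}$.

(b) Take $N=2r+4$ equally spaced points of $H$, with spacing $e\ge|H|/N$. The signed measures on these points that annihilate $1,x,f_1,\dots,f_r$ form a subspace of $\mathbb R^N$ of dimension at least $N/2$. The orthogonal projector onto it has trace at least $N/2$. So one of its columns $\zeta$ has a coordinate at least $1/2$, while $\|\zeta\|_1\le\sqrt N\|\zeta\|_2\le\sqrt N$.

The measure $\eta=2\zeta/\|\zeta\|_1$ is balanced and has mass at least $N^{-1/2}$ at some grid point $t$. The claim follows from
$$
S_\eta(t-e)-2S_\eta(t)+S_\eta(t+e)=e\,\eta(\{t\}).
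$$

(c) This is Jackson's theorem for Lipschitz functions [7].

(d) By Bernstein's theorem [5], the uniform distance on $[-1,1]$ from $|x|$ to the polynomials of degree at most $r$ is at least a positive constant divided by $r$. After rescaling, the corresponding distance on $H$ from $(x-t_0)^+$ is at least $C_2|H|/(2r)$. By the Hahn–Banach and Riesz theorems, this distance equals $\int(x-t_0)^+d\zeta$ for a signed measure $\zeta$ of total variation $1$ that annihilates these polynomials. Take $\eta=2\zeta$. ∎

### 4.4. Classification of Systems

**Theorem 7.** *For every system of Section 2.1, exactly one of the following holds.*

**I.** *$\lambda(\mu)=\rho(A(\mathsf E\xi))$ for all $\mu$. Hence $\Delta_r=\Pi_r=0$ for all $r\ge1$.*

**II.** *There are convex piecewise affine functions $G_{ji}$ such that, for all $\mu$,*
$$
\lambda(\mu)=\max_{j\in J}\ \sum_{i=1}^d\mathsf E\,G_{ji}(\xi_i). \tag{18}
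$$
*Moreover, $\Delta_r=0$ for $r\ge nd$, and $\Pi_r\asymp r^{-1}$.*

**III.** *$\Delta_r\asymp r^{-3/2}$ and $\Pi_r\asymp r^{-1}$.*

*Case III occurs if and only if some block $B_j$, $j\in J$, is not additive. Case I occurs if and only if all these blocks are additive with affine functions $g_s$.*

*Proof.* The cases are mutually exclusive.

Suppose that every $\theta\in\mathcal C$ is within distance $e$ of the span of $1,f_1,\dots,f_r$. Then (10) gives $\delta(f_1,\dots,f_r)\le2de$. By Lemma 6(a) and (c), every system therefore has $\Delta_r=O(r^{-3/2})$ and $\Pi_r=O(r^{-1})$.

Suppose that some $B_j$, $j\in J$, is not additive. Given $f_1,\dots,f_r$, apply Lemma 5 to the measure from Lemma 6(b). The resulting $\mu^+$ and $\mu^-$ give the same expectations to all $f_l$. Hence
$$
\Delta_r\ge\tfrac14\kappa_0|H|(2r+4)^{-3/2}.
$$
In the same way, Lemma 6(d) gives $\Pi_r\ge\kappa_0C_2|H|/r$. This is Case III.

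Now suppose that all $B_j$, $j\in J$, are additive. Let $pG_{ji}$ be the sum of the functions $g_s$ of $B_j$ over the coordinates of type $i$. By (4), (8) and the strong law of large numbers, $\lambda_j(\mu)=\sum_i\mathsf EG_{ji}(\xi_i)$. This proves (18), which involves at most $nd$ functions.

If all $g_s$ are affine, then $\lambda$ depends only on the means. It therefore equals its value for constant inputs, which is $\rho(A(\mathsf E\xi))$. This is Case I.

Otherwise, since the $g_s$ are convex, the slope of some $G_{ji}$ has a jump $\Gamma>0$ at a point $t_0\in(0,1)$. Choose $H$ centered at $t_0$ and containing no other break point of $G_{ji}$. Take $\eta$ from Lemma 6(d), and take $\mu^0$ and $\tau$ from Lemma 4. Put $\mu_i^\pm=(1-\tau)\mu_i^0+\tau\eta^\pm$, and $\mu_l^\pm=\mu_l^0$ for $l\ne i$. By (11),
$$
\Pi_r\ge\lambda(\mu^+)-\lambda(\mu^-)=\tau\Gamma S_\eta(t_0)\ge\tau\Gamma C_2|H|/r .
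$$
This is Case II. ∎

**Corollary 8.** *If finitely many expectations $\mathsf Ef_l(\xi_i)$ determine the mean cycle time, then it has the form (18). If finitely many power moments determine it, then the means do.*

*Proof.* The first hypothesis excludes Case III, and (18) was proved in both remaining cases. The second hypothesis excludes Cases II and III. ∎

The functions in Lemma 6(a) do not depend on the system. One list of $r$ expectations thus attains the optimal order for every system in Case III.

Histograms do not attain this order. If $[0,1]$ is divided into $r$ intervals, one of them contains an open subinterval of $H$ of length $|H|/r$. Let $\eta^-$ be the unit mass at its midpoint, and let $\eta^+$ put mass $1/2$ at each of the points one quarter and three quarters of the way along it. Lemma 5 gives an uncertainty of at least $\kappa_0|H|/(8r)$.

## 5. Application to Battery Swapping and Charging Station Model

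Consider (2) with nonnegative times
$$
\alpha_k\in[a_0,a_1],\qquad\beta_k\in[b_0,b_1],\qquad\gamma_k\in[c_0,c_1],
$$
where $a_0<a_1$. A time whose range is a single point is treated as a constant. Let $a,b,c$ denote the means.

**Theorem 9.** *Formula (1) holds for all distributions on these ranges if at least one of the following conditions is satisfied:*

1. *$m=1$;*
2. *$b_0=b_1$ and $c_0=c_1$;*
3. *$c_1\le(m-1)b_0$;*
4. *$a_0\ge\max(b_1,(b_1+c_1)/m)$.*

*If none is satisfied, the station is in Case III. In particular, no finite list of expectations of functions of the individual times determines its mean cycle time.*

*Proof.* The digraph has two strongly connected components, and each contains a loop. There are therefore two blocks. The arrival block $B_1$ has $\lambda_1=a$. The exponent $\lambda_2$ of the station block $B_2$ is the growth rate of
$$
y(k)=\max(y(k-1),\,y(k-m)+\gamma_k)+\beta_k. \tag{19}
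$$
For constant times, $\lambda_2=\max(b,(b+c)/m)$.

Under condition 1, $\lambda_2=b+c$. Condition 2 is the case treated in [16]. Under condition 3, we have $y(k-1)\ge y(k-m)+(m-1)b_0\ge y(k-m)+\gamma_k$ for $k\ge m$, so $\lambda_2=b$. Under condition 4, monotonicity gives $\lambda_2\le a_0\le a$. In each case $\lambda$ depends only on the means, so it equals its value (1) for constant times.

Suppose that all four conditions fail. For the constant times $(a_0,b_1,c_1)$ we have $\lambda_2>\lambda_1$, so $2\in J$. It remains to show that $B_2$ is not additive.

Since conditions 2 and 3 fail, there are distinct admissible pairs $(\beta,\gamma)$ and $(\beta',\gamma')$ with
$$
\beta'\le\beta,\qquad\gamma'\le\gamma,\qquad\gamma>(m-1)\beta .
$$
Take a word of $m$ letters, that is, $mp$ steps, with times $(\beta,\gamma)$ at every step. Its spectral radius is $p(\beta+\gamma)$.

Replace the times at one step by $(\beta',\gamma')$. The new spectral radius is the growth per period of (19) when the word is repeated periodically. By monotonicity, it has not increased. All modified steps lie in one residue class modulo $m$. Since $m\ge2$, there is another class along which $y(k)\ge y(k-m)+\beta+\gamma$. So the spectral radius has not decreased either.

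If $B_2$ were additive, the effects of the replacements at different steps would add. Replacing the times at all steps would then leave the spectral radius unchanged. But this replacement gives
$$
p\max(m\beta',\beta'+\gamma')<p(\beta+\gamma).
$$
Hence $B_2$ is not additive, and Theorem 7 applies. ∎

Thus, if a station with $m\ge2$ is limited by charging, an arbitrarily short range for the swapping or charging time already puts it in Case III. The same proof applies to (19) alone, which is the cyclic polling model with preparation times of Dorsman, Perel and Vlasiou [8].

## 6. Examples

**A station in Case III.** Let $m=2$, $\gamma_k=8$ and $a\le13/2$. In (19), the idle times $e_k=y(k)-y(k-1)-\beta_k$ satisfy $e_{k+1}=(8-\beta_k-e_k)^+$, and $\lambda$ equals $b$ plus their stationary mean. The two swapping times below both have mean $13/2$ and variance $3/4$.

| Distribution of $\beta_k$ | Stationary law of $e_k$ on $0,1,2,3$ | $\lambda$ |
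|---|---|---|
| $6$ and $8$ with probabilities $3/4$ and $1/4$ | $(4,0,3,0)/7$ | $103/14$ |
| $5$ and $7$ with probabilities $1/4$ and $3/4$ | $(20,16,4,5)/45$ | $221/30$ |

Formula (1) would give $29/4$ for both.

**A station in Case II.** Let $m=1$. Suppose that a swap of constant length $b$ runs in parallel with a battery inspection of random length $\xi_k$, whose range contains $b$ in its interior. Then $\beta_k=\max(b,\xi_k)$ and
$$
\lambda=\max\bigl(a,\ \mathsf E\max(b,\xi_1)+c\bigr).
$$
If $a_0<b$, the station block belongs to $J$, and the system is in Case II. One expectation of the inspection time suffices, while no finite number of its power moments does.

**Recognition of the cases.** The last example shows that the existence of a formula is hard to decide, even with one input.

**Proposition 10.** *It is PSPACE-hard to distinguish Case II from Case III, already for $d=1$ and matrices with real entries.*

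*Proof.* Kao, Rampersad and Shallit [13, Lemma 6] proved that nonuniversality is PSPACE-complete for nondeterministic automata over two letters in which every state is both initial and final. Equivalently, it is PSPACE-complete to decide whether some product of two given Boolean matrices $M_0,M_1$ vanishes. We may assume that neither matrix is nilpotent, since this is easy to test.

For $x\in[0,1]$, let $A_{uv}(x)$ be the maximum of $-1$, of $1-x$ if $(M_0)_{uv}=1$, and of $x$ if $(M_1)_{uv}=1$. There is a single block, with $p=1$, and $\rho(A(0))=\rho(A(1))=1$.

If no product vanishes, the digraph of every product has a cycle. Choosing $M_1$ when $x_t\ge1/2$ and $M_0$ otherwise, we obtain
$$
\rho(A(x_1)\cdots A(x_k))=\sum_t\max(x_t,1-x_t).
$$
This is Case II.

If a product of length $k$ vanishes, every path for the corresponding word of zeros and ones uses a nonpositive entry. The spectral radius of this word is then at most $k-1$, whereas additivity would require $k$. This is Case III. ∎

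## 7. Conclusions

Among max-plus systems with tropical polynomial entries and independent bounded inputs, a maximum of expectations, as in (1), is the only possible distribution-free formula for the mean cycle time. It exists exactly when the blocks needed to attain the maximum are additive. For every other system, $r$ optimally chosen expectations leave an uncertainty of order $r^{-3/2}$, and $r$ power moments leave an uncertainty of order $r^{-1}$. For the BSCS, Theorem 9 gives the exact scope of (1).

The classification assumes that the distribution of every random input is unknown, and this assumption is needed. For the scalar system $A=|\xi_1-\xi_2|$ with $\xi_2$ known to be uniform on $[0,1]$, one has $\lambda=\mathsf E\xi_1^2-\mathsf E\xi_1+1/2$. It would be of interest to classify systems in which some distributions are prescribed, and to find the order of $\Delta_r$ when the inputs at one step have an arbitrary joint distribution.
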